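# Sample width and true width of multi-category classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby bounded the error of a multi-category classifier on a metric space in terms of the widths it achieves on a sample. This paper asks whether the widths themselves generalize. We determine, up to universal constants and for every totally bounded metric space, the rate at which the sample distribution of widths approaches the true one, uniformly over all classifiers. The rate is given by a weighted packing number of the space and does not depend on the number of categories. For samples of length $m$ from the unit square it is $\sqrt{(\ln\ln m)/m}$, which is faster than the rate for Lipschitz functions.

**Keywords:** Multi-category classification; Sample width; Uniform convergence; Gaussian complexity

## 1. Introduction

A classifier on a metric space $X$ assigns to each point one of the categories in $[C]=\{1,\dots,C\}$, where $C\ge2$. Its *width* at a point is the distance from that point to the set of differently classified points. Anthony and Ratsaby showed that a classifier which is correct, with large width, on most of a random sample is likely to have small error. They did so for the real line in [4], for finite metric spaces in [5], and for multi-category classifiers on general metric spaces in [6].

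Those results predict that a new point will be classified correctly. They do not say with what width, although this measures how far the point can be perturbed without changing its category. We therefore ask: *how accurately do the widths observed on a sample describe the true widths, when the classifier is arbitrary and is chosen after seeing the sample?*

Width functions are Lipschitz, and this is the property on which the covering bound of [6] rests. One can thus get an answer from results on Lipschitz classes, such as [13,17] and, for many categories, [11]. (See [7] for recent work on the learnability of such classes.) We show that this answer is in general not the right one, and we find the right one for every totally bounded space. For Lipschitz functions, the sampling errors at different scales can accumulate. Width functions behave as though each part of the space could contribute at only one scale, and what remains is the cost of choosing that scale.

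## 2. Probabilistic framework

Throughout, $(X,d)$ is a totally bounded metric space of diameter $D>0$, and $B(x,r)$ denotes a closed ball. The sample $\mathbf s=((x_i,y_i))_{i=1}^m$, with $m\ge2$, consists of independent draws from a Borel probability measure $P$ on $X\times[C]$. Its empirical measure is $P_m$, and $Pu$ means $\int u\,dP$. We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, and $a\asymp b$ if also $b\lesssim a$.

For bounded $T\subseteq\mathbb R^m$, the Gaussian and Rademacher complexities are
$$G(T)=\mathbb E\sup_{t\in T}\sum_i g_it_i,\qquad R(T)=\mathbb E\sup_{t\in T}\sum_i\sigma_it_i .$$
Here and later, $g$'s are independent standard normal variables and $\sigma$'s are independent uniform signs. We have $R(T)\le\sqrt{\pi/2}\,G(T)$ and $G(-T)=G(T)$. We use the following standard results [12,16].

* *Symmetrization.* If $\mathcal V$ is a class of functions, separable in the sup-norm and bounded by $D$ in absolute value, and $\mathcal V_{\mathbf s}\subseteq\mathbb R^m$ is its restriction to the sample, then
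$$\mathbb E\sup_{u\in\mathcal V}(P_m-P)u\le\frac{2\,\mathbb ER(\mathcal V_{\mathbf s})}m,\qquad 
\mathbb E\sup_{u\in\mathcal V}|(P_m-P)u|\ge\frac{\mathbb ER(\mathcal V_{\mathbf s})-D\sqrt m}{2m}.\tag{1}$$
* *Contraction.* Applying a 1-Lipschitz function $\psi_i$ to the $i$th coordinate, for each $i$, does not increase $R(T)$.
* *The Sudakov–Fernique inequality.* If two centered Gaussian processes satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\sup Y_a\le\mathbb E\sup Y'_a$.

We also need three consequences of the Paley–Zygmund inequality.

* A binomial variable of mean at least 1 is at least half its mean with probability at least $1/8$.
* A binomial variable $\xi$ of variance at least $1/8$ satisfies $\mathbb E(\xi-\mathbb E\xi)_+\gtrsim\sqrt{\operatorname{Var}\xi}$.
* A sum of $n$ independent uniform signs is at least $\sqrt n/2$ with probability at least $1/16$.

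## 3. The true width of a classifier

Let $d(x,S)=\inf_{z\in S}d(x,z)$, with $d(x,\emptyset)=D$. Let $\mathcal H$ be the set of all functions $h:X\to[C]$, and put $S_k^h=h^{-1}(k)$. As in [6], define
$$f_k^h(x)=\min_{l\ne k}d(x,S_l^h)-d(x,S_k^h),\qquad E_{\mathbf s}^\gamma(h)=\frac1m\big|\{i:f_{y_i}^h(x_i)\le\gamma\}\big| .$$
The second quantity is the empirical $\gamma$-width error. The *true* $\gamma$-width error is
$$\mathrm{er}_P^\gamma(h)=P\{(x,y):f_y^h(x)\le\gamma\}.$$
As a function of $\gamma$, this is essentially the robustness curve of [9].

The two errors need not be close at a prescribed $\gamma$. Let $X$ be the unit square, and let $P$ be uniform on its bottom edge, with all labels equal to 1. Give category 2 to the points $(t,1/2)$ for which $t$ is at least $\eta$ from the first coordinate of every sample point, and give category 1 to all other points. Then $E_{\mathbf s}^{1/2}(h)=0$, while $\mathrm{er}_P^{1/2}(h)\ge1-2m\eta$.

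In this example one curve is only a slight horizontal shift of the other. We therefore measure the area between the curves, and define
$$A_{\mathbf s}(h)=\int_0^D\big|E_{\mathbf s}^\gamma(h)-\mathrm{er}_P^\gamma(h)\big|\,d\gamma,\qquad 
\Delta_m(X,C)=\sup_P\ \mathbb E\sup_{h\in\mathcal H}A_{\mathbf s}(h).$$
Both curves are nondecreasing, so for all $0\le\gamma'<\gamma\le D$,
$$\mathrm{er}_P^{\gamma'}(h)\le E_{\mathbf s}^\gamma(h)+\frac{A_{\mathbf s}(h)}{\gamma-\gamma'} .$$

Only the positive part of $f_y^h$ matters here, namely
$$u^h(x,y)=\max\{f_y^h(x),0\}=\min_{k\ne y}d(x,S_k^h).$$
This is the width of $h$ at $x$ if $h(x)=y$, and is zero otherwise. Let $\Phi$ be the set of 1-Lipschitz functions on $[0,D]$ that vanish at 0. Writing $\varphi(u)=\int_0^D\varphi'(\gamma)\,\mathbb I(u>\gamma)\,d\gamma$, we obtain
$$A_{\mathbf s}(h)=\sup_{\varphi\in\Phi}(P_m-P)(\varphi\circ u^h)\ \ge\ |(P_m-P)u^h|.\tag{2}$$
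Thus $A_{\mathbf s}(h)$ is the Wasserstein distance between the sample and true distributions of $u^h$. Our aim is to determine $\Delta_m(X,C)$.

## 4. Weighted packing numbers

### 4.1. Cells and their packings

We use a standard hierarchy of partitions, of the kind constructed in [8]. Let $r_j=8^{-j}D$. Choose sets $N_0\subseteq N_1\subseteq\cdots$, with $N_j$ a maximal subset of $X$ whose pairwise distances exceed $r_j$. Then $N_0$ is a single point, and every point of $X$ is within $r_j$ of $N_j$. To each point of $N_{j+1}$ assign a *parent*, a nearest point of $N_j$.

Fix a depth $J\ge0$ and attach each $x\in X$ to a nearest point of $N_J$. Following parents gives $x$ an ancestor in $N_j$ for each $j\le J$. The points whose ancestor in $N_j$ is $z$ form a *cell* $v$, with level $j$, center $z_v=z$ and radius $r_v=r_j$. Cells of different levels are regarded as distinct even if they coincide as sets.

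The cells form a tree, and we write $v\preceq w$ if $w$ is $v$ or an ancestor of $v$. An *antichain* is a family of pairwise incomparable, and hence disjoint, cells. We have
$$B(z_v,r_v/3)\subseteq v\subseteq B(z_v,8r_v/7).\tag{3}$$
The second inclusion comes from summing a geometric series. The first is immediate at level $J$. At a level $j<J$, if $d(x,z_v)\le r_j/3$, then the ancestor of $x$ in $N_{j+1}$ is within $r_j/3+r_j/7<r_j/2$ of $z_v$, so its parent is $z_v$.

A *fractional packing* is an assignment of weights $p_v\ge0$ to the cells such that $\sum_{v\ni x}p_v\le1$ for every $x\in X$. The *weighted packing number* $\Gamma_J$ is defined by
$$\Gamma_J^2=\max\Big\{\sum_v r_v^2\,p_v\ln(e/p_v)\ :\ p\text{ is a fractional packing}\Big\},\tag{4}$$
where terms with $p_v=0$ are zero. This is a finite concave maximization problem. Since $p\ln(e/p)\le1$ on $[0,1]$,
$$D=\Gamma_0\le\Gamma_J,\qquad \Gamma_{J+1}^2\le\Gamma_J^2+r_{J+1}^2|N_{J+1}|.\tag{5}$$

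These numbers bound the complexity of the width functions.

**Theorem 4.1.** *For any sample $\mathbf s$, let $\mathcal U=\{(u^h(x_i,y_i))_{i=1}^m:h\in\mathcal H\}$. Then, for all $C\ge2$ and $J\ge0$,*
$$G(\mathcal U)\lesssim m\,r_J+\sqrt m\,\Gamma_J .$$

The rest of this section proves the theorem. We fix $J$ and write $\Gamma=\Gamma_J$.

### 4.2. A measure on the cells

Let $p$ attain the maximum in (4). Every $p_v$ is positive, because $p\ln(e/p)$ has infinite slope at 0 and a strictly positive fractional packing exists. Put $L_v=\ln(e/p_v)\ge1$. The following measure plays a role like that of a majorizing measure [15].

**Lemma 4.2.** *There is a probability measure $\nu$ on $N_J$ such that $\nu(v)\ge r_v^2L_v/(2\Gamma^2)$ for every cell $v$.*

**Proof.** It suffices to impose the packing constraints at the points of $N_J$. Regard their nonnegative Lagrange multipliers as a measure $\lambda$ on $N_J$. The optimality conditions say that $\lambda(v)=r_v^2\ln(1/p_v)$, and that $\sum_{v\ni z}p_v=1$ whenever $\lambda(\{z\})>0$. Hence
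$$\lambda(X)=\sum_vp_v\lambda(v)=\sum_vr_v^2p_v\ln(1/p_v).$$
For each $v$, add mass $r_v^2p_v$ at $z_v$. The resulting measure has total mass $\Gamma^2$, and gives $v$ mass at least
$$r_v^2\big(\ln(1/p_v)+p_v\big)\ge r_v^2\max\{1,\ln(1/p_v)\}\ge r_v^2L_v/2 .$$
Dividing by $\Gamma^2$ gives $\nu$. □

### 4.3. Distance functions

Let $\mathcal D=\{(d(x_i,S))_{i=1}^m:S\subseteq X\}$.

**Proposition 4.3.** $G(\mathcal D)\lesssim m\,r_J+\sqrt m\,\Gamma$.

**Proof.** Replacing each point of $S$ by the point of $N_J$ to which it is attached changes each $d(x_i,S)$ by at most $r_J$. At a cost of $m\,r_J$, we may therefore consider only sets $S\subseteq N_J$.

For nonempty $S$, choose a point $z_i(S)\in S$ nearest to $x_i$, and let $\mu_S$ be the empirical measure of $z_1(S),\dots,z_m(S)$. Put $\mu_\emptyset=0$. A *hole* of $S$ is a $\preceq$-maximal cell disjoint from $S$. For any $S,S'\subseteq N_J$,
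$$\sum_i\big(d(x_i,S')-d(x_i,S)\big)_+^2\le19^2\,m\sum_{v\text{ a hole of }S'}r_v^2\,\mu_S(v).\tag{6}$$
Indeed, the $i$th term vanishes if $S=\emptyset$ or $z_i(S)\in S'$. Otherwise $z_i(S)$ lies in a hole $v$ of $S'$. If $v$ is the root, the difference is at most $D=r_v$. If not, the parent cell of $v$ meets $S'$ and, by (3), has diameter less than $19r_v$.

Next we record where $\mu_S$ is concentrated, by a Calderón–Zygmund stopping argument. For an integer $t\ge0$, call a cell $w$ *$t$-heavy* for $S$ if $\mu_S(w)>2^t\nu(w)$. The *rank* of a hole $v$ of $S$ is the least $t\ge0$ such that no $w\succeq v$ is $t$-heavy for $S$. Let $\mathcal K_t(S)$ be the family of maximal $t$-heavy cells, and $\mathcal O_t(S)$ the family of holes of rank $t$.

Both families are antichains. The cells of $\mathcal K_t(S)$ have total $\nu$-measure at most $2^{-t}$. Those of $\mathcal O_t(S)$ have total $\nu$-measure at most $2^{1-t}$, since for $t\ge1$ each lies in a cell of $\mathcal K_{t-1}(S)$.

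We claim that
$$\sum_{v\text{ a hole of }S'}r_v^2\mu_S(v)\le2\sum_{t\ge0}2^t\Bigg(\sum_{v\in\mathcal O_t(S')\setminus\mathcal O_t(S)}r_v^2\nu(v)+\sum_{w\in\mathcal K_t(S)\setminus\mathcal K_t(S')}r_w^2\nu(w)\Bigg).\tag{7}$$
Consider a hole $v$ of $S'$, of rank $t'$, with $\mu_S(v)>0$. It meets $S$, so it is not a hole of $S$. If $\mu_S(v)\le2^{t'}\nu(v)$, its contribution is covered by its own term in the first inner sum.

Otherwise, choose $t\ge t'$ with $2^t\nu(v)<\mu_S(v)\le2^{t+1}\nu(v)$. Then $v\preceq w$ for some $w\in\mathcal K_t(S)$. By the definition of rank, $w$ is not $t$-heavy for $S'$, so $w\notin\mathcal K_t(S')$. Charge $v$ to the pair $(w,t)$. The holes charged to this pair are disjoint subcells of $w$, so they contribute at most $2^{t+1}r_w^2\nu(w)$ in total. This proves (7).

Using two independent Gaussian families $g$ and $g'$, define
$$Y_S=\sum_{t\ge0}2^{t/2}\Bigg(\sum_{v\in\mathcal O_t(S)}r_v\sqrt{\nu(v)}\,g_{v,t}+\sum_{w\in\mathcal K_t(S)}r_w\sqrt{\nu(w)}\,g'_{w,t}\Bigg).$$
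Apply (6) and (7) to both $(S,S')$ and $(S',S)$, and add. This gives
$$\sum_i\big(d(x_i,S)-d(x_i,S')\big)^2\le2\cdot19^2\,m\,\mathbb E(Y_S-Y_{S'})^2 .$$
By the Sudakov–Fernique inequality, it remains to show that $\mathbb E\sup_SY_S\lesssim\Gamma$.

Fix $t$, and let $\mathcal A$ be any antichain of total $\nu$-measure at most $2^{1-t}$. By Cauchy–Schwarz,
$$2^{t/2}\sum_{v\in\mathcal A}r_v\sqrt{\nu(v)}\,g_v\le\Big(2\sum_{v\in\mathcal A}r_v^2g_v^2\Big)^{1/2}.$$
Use the inequality $g_v^2\le a+4e^{(g_v^2-a)/4}$ with $a=4(t+\ln(1/p_v))\le4(1+t)L_v$. With Lemma 4.2, this gives
$$\sum_{v\in\mathcal A}r_v^2g_v^2\le16(1+t)2^{-t}\Gamma^2+4e^{-t}\sum_{\text{all }v}r_v^2p_ve^{g_v^2/4}.$$
The right side does not depend on $\mathcal A$. Since $\mathbb Ee^{g_v^2/4}=\sqrt2$ and $\sum_v r_v^2p_v\le\Gamma^2$, its expectation is at most $22(1+t)2^{-t}\Gamma^2$. By Jensen's inequality,
$$\mathbb E\sup_SY_S\lesssim\Gamma\sum_{t\ge0}\sqrt{(1+t)2^{-t}}\lesssim\Gamma.\qquad\square$$

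### 4.4. Merging categories

To remove the dependence on $C$, we merge categories at random, in the spirit of reductions by output codes [2]. Merging introduces distances to the second nearest category, the third nearest, and so on. We therefore bound all of these together.

**Proposition 4.4.** *For every $C\ge2$, we have $G(\mathcal U)\le22\,G(\mathcal D)$.*

**Proof.** Put $S_k^h=\emptyset$ for all integers $k>C$. For each $h$ and $i$, list the categories $k\ne y_i$ in nondecreasing order of $d(x_i,S_k^h)$, breaking ties by index. Let $a_l^h(i)$ be the $l$th distance in this list, and put $G_l=G(\{a_l^h:h\in\mathcal H\})$. Then $G_1=G(\mathcal U)$. Since $G_l\le Dm$, the number $\Theta=\sup_{l\ge1}2^{-l}G_l$ is finite.

Fix $l$ and let $Q=3l(l+1)$. Give the categories independent uniform values $\kappa(k)\in[Q]$, and let $T_c$ be the union of the $S_k^h$ with $\kappa(k)=c$. Let $b^{h,\kappa}(i)$ be the $l$th smallest of the numbers $d(x_i,T_c)$ with $c\ne\kappa(y_i)$.

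An order statistic is 1-Lipschitz for the Euclidean norm. For fixed $\kappa$, we may thus apply the Sudakov–Fernique inequality, comparing with the process $\sum_{i,c}g_{i,c}\,d(x_i,T_c)$, to get
$$G(\{b^{h,\kappa}:h\in\mathcal H\})\le Q\,G(\mathcal D).\tag{8}$$

Now $b^{h,\kappa}(i)=a_\tau^h(i)$, where $\tau$ is the first position in the list by which $l$ distinct values of $\kappa$ other than $\kappa(y_i)$ have appeared. The variable $\tau$ is a sum of independent geometric variables with success probabilities $1-j/Q$, for $j=1,\dots,l$. In particular, $q_n=\Pr(\tau=n)$ depends on neither $h$ nor $i$, and
$$q_l=\prod_{j=1}^l\Big(1-\frac jQ\Big)\ge\frac56,\qquad \sum_{n\ge l}2^{n-l}q_n=q_l\prod_{j=1}^l\Big(1-\frac{2j}Q\Big)^{-1}\le\frac32q_l .$$
We have the vector identity $q_la_l^h=\mathbb E_\kappa b^{h,\kappa}-\sum_{n>l}q_na_n^h$. Taking Gaussian complexities and using (8),
$$q_lG_l\le Q\,G(\mathcal D)+\sum_{n>l}q_n2^n\Theta\le Q\,G(\mathcal D)+2^{l-1}q_l\Theta .$$
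Since $l(l+1)2^{-l}\le3/2$, it follows that $2^{-l}G_l\le\frac{27}5G(\mathcal D)+\Theta/2$ for every $l$. Hence $\Theta\le\frac{54}5G(\mathcal D)$, and $G_1\le2\Theta\le22\,G(\mathcal D)$. □

Theorem 4.1 follows from Propositions 4.3 and 4.4.

## 5. Generalization bounds for width

We give two theorems. The first determines $\Delta_m(X,C)$, and the second relates it to more familiar quantities. Put
$$\epsilon_m(X)=\inf_{J\ge0}\Big(r_J+\frac{\Gamma_J}{\sqrt m}\Big).$$

**Theorem 5.1.** *For every totally bounded metric space $X$ with at least two points, and all $C\ge2$ and $m\ge2$,*
$$\Delta_m(X,C)\asymp\epsilon_m(X).$$
*Moreover, there is a universal constant $K$ such that, for any $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h:X\to[C]$ satisfies*
$$\int_0^D\big|E_{\mathbf s}^\gamma(h)-\mathrm{er}_P^\gamma(h)\big|\,d\gamma\le K\epsilon_m(X)+D\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

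In particular, the choices made in constructing the cells affect $\epsilon_m(X)$ by at most a constant factor.

Let $\mathcal N(X,t)$ be the least number of closed balls of radius $t$ that cover $X$. Define $W_m\ge D$ by
$$W_m^2=\sup\Big\{\sum_{z\in Z}d(z,Z\setminus\{z\})^2:\ Z\subseteq X,\ 2\le|Z|\le m\Big\}.$$
The sum is the total squared width of the classifier on $Z$ that gives each point its own category. Call $X$ *regular of dimension $\beta>0$* if it carries a probability measure giving every ball of radius $r\in(0,D]$ a mass between $c_1r^\beta$ and $c_2r^\beta$, for some $c_1,c_2>0$. The cube $[0,1]^n$ is regular of dimension $n$.

**Theorem 5.2.** *Let $m\ge16$ and $C\ge2$.*

*(i) We have*
$$\frac{W_m}{\sqrt m}\lesssim\Delta_m(X,C)\lesssim W_m\sqrt{\frac{\ln\ln m}m}.$$

*(ii) We have*
$$\Delta_m(X,C)\lesssim\inf_{0<\alpha\le D}\Bigg(\alpha+\sqrt{\frac1m\int_\alpha^Dt\,\mathcal N(X,t)\,dt}\Bigg).$$

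*(iii) If $X$ is regular of dimension $\beta$, then, up to factors depending only on $c_1,c_2,\beta,D$, the order of $\Delta_m(X,C)$ is*
$$m^{-1/2}\ \text{ if }\beta<2,\qquad \sqrt{\frac{\ln\ln m}m}\ \text{ if }\beta=2,\qquad m^{-1/\beta}\ \text{ if }\beta>2 .$$

The closest earlier bounds come from covering a Lipschitz class. The bound in [6] on the logarithm of the covering number of the functions $f^h$ is proportional to $C$. Kontorovich and Weiss [11] reduced this dependence to $\ln C$ for Lipschitz margin functions, obtaining a Rademacher bound of order $((\ln C)/m)^{1/(\beta+1)}$ in doubling dimension $\beta$. For real-valued Lipschitz functions, chaining [13,17] gives bounds of the form $\alpha+m^{-1/2}\int_\alpha^D\sqrt{\mathcal N(X,t)}\,dt$. This is the sum over dyadic scales of the terms $t\sqrt{\mathcal N(X,t)/m}$. Part (ii) replaces their sum by their Euclidean norm, and part (iii) shows that even this can be too large.

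The rate in dimension two cannot be obtained from the Lipschitz property. For the uniform measure on the square, the expected supremum of $(P_m-P)f$ over 1-Lipschitz $f$ has order $\sqrt{(\ln m)/m}$, by the theorem of Ajtai, Komlós and Tusnády [1]. Nor does the rate follow from the order of the sup-norm entropy or of the fat-shattering dimension (see [3] for recent bounds in terms of the latter). On the square, both have order $\gamma^{-2}$ at scale $\gamma$, for binary width functions and for bounded Lipschitz functions alike.

The difference can be larger still. Give $\{1,2,3,4\}^{\mathbb N}$ the metric $2^{-k}$, where $k$ is the length of the longest common prefix. This space is regular of dimension 2, so its widths converge at rate $\sqrt{(\ln\ln m)/m}$. However, any sum over all $j\ge1$ of the indicators of the cylinders of length $j$, with coefficients $\pm2^{-j-1}$, is 1-Lipschitz. Under the uniform measure, with the signs chosen to match $P_m-P$, each $j\le\log_4m$ contributes order $m^{-1/2}$. The rate for Lipschitz functions is therefore at least of order $(\ln m)/\sqrt m$.

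**Proof of Theorem 5.1.** Write $\Delta=\Delta_m(X,C)$.

*The upper bound.* For $j\ge0$, the class $\Phi$ has a $2^{-j}D$-cover in the sup-norm whose cardinality has logarithm $\lesssim2^j$ [10]. For $j=0$ take the cover $\{0\}$. Let $\varphi_j$ be a nearest point to $\varphi$ in the $j$th cover, and define
$$V_\varphi=\sum_{j\ge1}2^{-j}g_{j,\varphi_j}.$$
Then $\mathbb E\sup_\varphi V_\varphi\lesssim\sum_j2^{-j/2}\lesssim1$. If $j$ is the first index with $\varphi_j\ne\tilde\varphi_j$, then $\|\varphi-\tilde\varphi\|_\infty\le4\cdot2^{-j}D$. Hence
$$\|\varphi-\tilde\varphi\|_\infty^2\le8D^2\,\mathbb E(V_\varphi-V_{\tilde\varphi})^2 .$$
Also, for $u,\tilde u\in\mathcal U$,
$$\sum_i\big(\varphi(u_i)-\tilde\varphi(\tilde u_i)\big)^2\le2\|u-\tilde u\|_2^2+2m\|\varphi-\tilde\varphi\|_\infty^2 .$$
Comparison with the process $\sqrt2\sum_ig_iu_i+4D\sqrt m\,V_\varphi$ gives $G(\Phi\circ\mathcal U)\lesssim G(\mathcal U)+D\sqrt m$. By (1), (2), Theorem 4.1 and $D\le\Gamma_J$, we obtain $\Delta\lesssim r_J+\Gamma_J/\sqrt m$ for every $J$.

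Changing one example changes $\sup_hA_{\mathbf s}(h)$ by at most $D/m$. By the bounded differences inequality [14], this supremum exceeds its mean by $t$ with probability at most $e^{-2mt^2/D^2}$. This proves the high-probability statement.

*A first lower bound.* For all the lower bounds we take every label equal to 1, and use classifiers that equal 2 on a set $S$ and 1 elsewhere. By (2), for every distribution $P$ on $X$,
$$\Delta\ge\mathbb E\sup_{S\subseteq X}|(P_m-P)\,d(\cdot,S)|.\tag{9}$$

Let $2\le|Z|\le m$, and put $\rho_z=d(z,Z\setminus\{z\})$ and $\rho^2=\sum_z\rho_z^2$. Give $z\in Z$ the probability
$$P(z)=\tfrac12\big(\rho_z^2/\rho^2+1/|Z|\big)\in[1/(2m),\,3/4].$$
Each count $mP_m(z)$ then has variance at least $1/8$. Taking the nonempty set $S=\{z\in Z:P_m(z)\le P(z)\}$ in (9) gives
$$\Delta\ge\sum_z\rho_z\,\mathbb E(P_m(z)-P(z))_+\gtrsim\sum_z\rho_z\sqrt{P(z)/m}\gtrsim\rho/\sqrt m .$$
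Therefore
$$\Delta\gtrsim W_m/\sqrt m\ge D/\sqrt m.\tag{10}$$

*The main lower bound.* We show next that
$$\Gamma_J^2\le m\,r_J^2/128\quad\Longrightarrow\quad\Delta\gtrsim\Gamma_J/\sqrt m.\tag{11}$$
Fix such a $J$, and take $\Gamma,p_v,L_v,\nu$ from Section 4.2. If $v$ has level less than $J$, let $v^*$ be its child with the same center. If $v$ has level $J$, let $v^*=v$. In either case, every point of $v^*\cap N_J$ is within $r_v/7$ of $z_v$.

Put $M_v=\min\{L_v,L_{v^*}\}\ge1$. By Lemma 4.2 and the hypothesis of (11),
$$m\,\nu(v^*)\ge\frac{m\,r_v^2M_v}{128\,\Gamma^2}\ge M_v.\tag{12}$$
We also have
$$\Gamma^2=\sum_vr_v^2p_vL_v\le66\sum_vr_v^2p_vM_v.\tag{13}$$
To see this, note that $L_v\le2M_v$ unless $L_{v^*}<L_v/2$. In the latter case $v^*\ne v$, and
$$p_vL_v=L_ve^{1-L_v}\le e^{1-L_v/2}\le p_{v^*},$$
so $r_v^2p_vL_v\le64\,r_{v^*}^2p_{v^*}M_{v^*}$. Since $v\mapsto v^*$ is injective on the levels less than $J$, (13) follows.

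Draw the sample from $P=\nu$ and condition on it. Let $I_v=\{i:x_i\in v^*\}$ and $n_v=|I_v|$. We separate the scales by means of Talagrand's chopping maps [15], here
$$\chi_v(t)=\min\{(t-r_v/7)_+,\ r_v/21\}.$$
Maps belonging to different levels vary on disjoint intervals. So, for each $i$, any signed sum of the $\chi_v$ with $i\in I_v$ is 1-Lipschitz. Applying contraction and averaging over these signs gives
$$R(\mathcal D)\ge\mathbb E\sup_S\sum_v\sum_{i\in I_v}\sigma_{i,v}\,\chi_v(d(x_i,S)),\tag{14}$$
where all the $\sigma_{i,v}$ are independent.

We now choose $S$ as a function of the signs and some independent coins. Let $\ell_v=\min\{n_v,\lceil L_v/3\rceil\}$. If $n_v\ge1$, split $I_v$ into $\ell_v$ blocks, each of size at least $n_v/(2\ell_v)$. Requiring the sum of the signs in each block to be at least half the square root of its size shows that
$$\Pr\Big(\sum_{i\in I_v}\sigma_{i,v}\ge\tfrac13\sqrt{n_v\ell_v}\Big)\ge16^{-\ell_v}\ge e^{-L_v-3}\ge p_v/64 .$$
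Intersect this event with the outcome of an independent coin to obtain an event $\Omega_v$ of probability exactly $p_v/64$. If $n_v=0$, let $\Omega_v$ be empty. The events $\Omega_v$ are independent. Let $S$ be $X$ with the ball $B(z_v,r_v/3)$ removed for every $v$ such that $\Omega_v$ occurs.

Fix $v$ and $i\in I_v$. On $\Omega_v$ we have $d(x_i,S)\ge r_v/3-r_v/7=4r_v/21$, so $\chi_v(d(x_i,S))=r_v/21$. Off $\Omega_v$, it equals a variable $a\in[0,r_v/21]$ determined by the events $\Omega_w$ with $w\ne v$.

We have $a=0$ unless one of those other events removes $z_v$. By (3) and the packing constraint, this has probability at most $\sum_{w\ni z_v}p_w/64\le1/64$. The variable $a$ is independent of $(\sigma_{i,v},\Omega_v)$, so
$$\mathbb E\big[\sigma_{i,v}\,\chi_v(d(x_i,S))\big]=\mathbb E[r_v/21-a]\ \mathbb E[\sigma_{i,v}\mathbb I(\Omega_v)]\ge\frac{r_v}{42}\,\mathbb E[\sigma_{i,v}\mathbb I(\Omega_v)].$$
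Here the last expectation is nonnegative, because it is the same for all $i\in I_v$ and the sum of the signs is positive on $\Omega_v$. Summing over $i$ and $v$, (14) gives
$$R(\mathcal D)\gtrsim\sum_vr_vp_v\sqrt{n_v\ell_v}.$$

Now average over the sample. By (12), with probability at least $1/8$ we have $n_v\ge m\nu(v^*)/2\ge M_v/2$, and then $\ell_v\ge M_v/3$. Using (12) again, $\mathbb E\sqrt{n_v\ell_v}\gtrsim\sqrt m\,r_vM_v/\Gamma$. Hence, by (13),
$$\mathbb ER(\mathcal D)\gtrsim\frac{\sqrt m}\Gamma\sum_vr_v^2p_vM_v\gtrsim\sqrt m\,\Gamma .$$
By (1) and (9), $\Gamma/\sqrt m\lesssim\Delta+D/\sqrt m$. Together with (10), this proves (11).

*The choice of depth.* If the hypothesis of (11) fails at $J=0$, then $m<128$, and $\epsilon_m(X)\le2D\lesssim\Delta$ by (10). Otherwise, since $r_J\to0$ and $\Gamma_J\ge D$, there is a $J$ such that it holds at $J$ and fails at $J+1$. Then $\epsilon_m(X)\le2r_J=16r_{J+1}$ and, by (5),
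$$\Gamma_J^2+r_{J+1}^2|N_{J+1}|>m\,r_{J+1}^2/128 .$$
If $\Gamma_J^2\ge m\,r_{J+1}^2/256$, then (11) gives $\Delta\gtrsim r_{J+1}$. If not, then $|N_{J+1}|\ge m/256$. The set $N_{J+1}$ has at least two points, and taking $\min\{m,|N_{J+1}|\}$ of them shows that $W_m^2\ge m\,r_{J+1}^2/256$. Now (10) gives $\Delta\gtrsim r_{J+1}$. In both cases $\Delta\gtrsim\epsilon_m(X)$. □

**Proof of Theorem 5.2.** Let $\Pi_J^2$ be the maximum of $\sum_{v\in\mathcal A}r_v^2$ over antichains $\mathcal A$ in the tree of depth $J$. Let $p$ be any fractional packing, and let $\theta$ be uniform on $(0,1]$. The cells $v$ with
$$\sum_{w\succ v}p_w<\theta\le\sum_{w\succeq v}p_w$$
form an antichain which contains each $v$ with probability $p_v$. So $\sum_vr_v^2p_v\le\Pi_J^2$. By concavity, $p_v\ln(e/p_v)\le p_v\ln(J+1)+1/(J+1)$. Each of the $J+1$ levels is an antichain, and therefore
$$\Gamma_J^2\le\Pi_J^2\big(1+\ln(J+1)\big).\tag{15}$$

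(i) The lower bound is (10). For the upper bound, take the largest $J$ with $r_J\ge W_m/\sqrt m$. Since $D\le W_m\le D\sqrt m$, this $J$ exists and $8^J\le\sqrt m$. We have $|N_J|<m$, as otherwise $W_m^2>m\,r_J^2$. Thus every antichain has fewer than $m$ cells. By (3), the center of a cell $v$ in an antichain is more than $r_v/3$ from the other centers, and an antichain with a single cell contributes at most $D^2$. So $\Pi_J\le3W_m$. Now apply Theorem 5.1, using (15) and $r_J<8W_m/\sqrt m$.

(ii) Since $\Delta_m(X,C)\le D$, we may assume $\alpha\le D/16$. Take the largest $J$ with $r_J\ge16\alpha$, so that $r_J<128\alpha$. For $t\le r_j/2$ we have $|N_j|\le\mathcal N(X,t)$. By (5),
$$\Gamma_J^2\le\sum_{j\le J}r_j^2|N_j|\lesssim\sum_{j\le J}\int_{r_j/16}^{r_j/2}t\,\mathcal N(X,t)\,dt\le\int_\alpha^Dt\,\mathcal N(X,t)\,dt ,$$
and Theorem 5.1 applies.

(iii) In this part, constants may depend on $c_1,c_2,\beta,D$. Comparing measures of balls gives $|N_j|\asymp r_j^{-\beta}$.

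If $\beta<2$, then (5) gives $\Gamma_J\asymp1$, so $\epsilon_m(X)\asymp m^{-1/2}$.

If $\beta>2$, then (5) and the packing with weight 1 on level $J$ give $\Gamma_J^2\asymp r_J^{2-\beta}$. So $\epsilon_m(X)\asymp m^{-1/\beta}$.

If $\beta=2$, then $\Pi_J\lesssim1$, because the balls $B(z_v,r_v/3)$ of an antichain are disjoint. By (15), $\Gamma_J^2\lesssim1+\ln(J+1)$. The packing with every weight equal to $1/(J+1)$ gives the reverse inequality. Thus
$$\epsilon_m(X)\asymp\inf_{J\ge0}\Bigg(8^{-J}+\sqrt{\frac{1+\ln(J+1)}m}\Bigg)\asymp\sqrt{\frac{\ln\ln m}m}.$$
For the upper estimate in the last step, take $J=\lceil\log_8\sqrt m\rceil$. For the lower estimate, use the first term when $8^J\le m^{1/4}$ and the second term otherwise. □

## 6. Conclusions

The results of [4–6] use the widths on a sample to bound the probability of misclassification. We have shown that the sample also determines the whole distribution of widths, simultaneously for all classifiers, and we have found the worst-case accuracy up to universal constants on every totally bounded metric space. This accuracy is independent of the number of categories and can be strictly better than the accuracy for Lipschitz functions. Since the lower bound uses only means, the whole distribution of widths converges at the same worst-case rate as the mean width. We have not determined the rate for an individual distribution $P$, which may be faster, and this is a natural next question.
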